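# A Short Proof of the Non-adaptive Upper Bound for Testing Juntas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blais (RANDOM 2008) proved that $k$-juntas can be tested non-adaptively with $\tilde O(k^{3/2})/\epsilon$ queries. We give a short, self-contained proof of this theorem. The analysis is governed by one number, the $(k+1)$-st largest variation of a coordinate. One product formula replaces the structural lemma, the Chernoff-like bound, and the two separate soundness analyses of the sampling test in the original proof. The resulting tester makes $O(k^{3/2}\log(2k)/\epsilon)$ queries, which also saves logarithmic factors.

## 1 Introduction

A *$k$-junta* is a function $f:\{0,1\}^n\to\{0,1\}$ with at most $k$ *relevant* coordinates, that is, coordinates on which its value depends. A function is *$\epsilon$-far* from $k$-juntas if at least $\epsilon 2^n$ of its values must be changed to turn it into one. An *$\epsilon$-tester* for $k$-juntas is a randomized algorithm that queries $f$ and

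1. accepts with probability at least $2/3$ if $f$ is a $k$-junta, and
2. rejects with probability at least $2/3$ if $f$ is $\epsilon$-far from $k$-juntas.

The tester is *non-adaptive* if it chooses all its queries before seeing any answer. This article concerns the number of queries that such a tester needs.

**Background.** Fischer, Kindler, Ron, Safra, and Samorodnitsky [8] gave a non-adaptive tester with $\tilde O(k^2)/\epsilon$ queries, where $\tilde O$ hides polylogarithmic factors. Blais [3] lowered this to $O(k^{3/2}\log^3 k)/\epsilon$, and later showed that $O(k\log k+k/\epsilon)$ adaptive queries suffice [4]. Chen, Servedio, Tan, Waingarten, and Xie [6] proved that the non-adaptive bound is optimal up to polylogarithmic factors for a wide range of parameters.

The only proof of the non-adaptive upper bound that we know of is the one in [3]. It combines a *block test* with a *sampling test* run at several scales. A structural lemma, proved with a harmonic sum, splits the functions far from $k$-juntas into two kinds: those with $k+l$ coordinates of noticeable variation for some $l$, and those whose variation is spread over many very weak coordinates. The sampling test is analyzed once for each kind, the second time with a Chernoff-like bound and properties of *unique variation* taken from [8]. The quantum tester of Ambainis, Belovs, Regev, and de Wolf [1] rests on a similar split.

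**Our results and techniques.** We reprove the main theorem of [3], in a slightly stronger form, without this split.

**Theorem 1.1.** *For every $k\ge1$ and $0<\epsilon\le1$, there is a non-adaptive $\epsilon$-tester for $k$-juntas that makes $O(k^{3/2}\log(2k)/\epsilon)$ queries.*

Let $f$ be $\epsilon$-far from $k$-juntas, and let $\eta$ be the $(k+1)$-st largest variation of a coordinate. If $\eta\gtrsim\epsilon/\sqrt k$, the block test can afford to detect $k+1$ relevant coordinates. Otherwise we use $\eta$ in two ways. It is a lower bound for the top $k$ coordinates, so about $1/\eta$ queries expose a set that contains one of them. It is also an upper bound for all other coordinates. Because of this, a product formula shows that those coordinates reduce a random set's chance of going unexposed by a factor $e^{-\gamma}$, where $\gamma\approx\epsilon/(k\eta)$. The calculation is the same however many such coordinates there are and however their variation is distributed.

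Several ingredients are borrowed. The design of the tester, including the sampling test and its geometric sequence of scales, is due to Blais [3]. Variation, its Fourier formula, the independence test, and the weights of Lemma 2.3 (a form of unique variation) come from Fischer et al. [8]. Our block test replaces the decision rule of [3, 8] by a majority vote over random hashings, a standard device for finding frequent items [5]. The product formula is the usual first step in proving a Chernoff bound. Finally, weighing the $k$ heaviest elements against the remaining mass has analogues in sample-based testers for support size [7] and union size [2].

Our contribution is to bound the acceptance probability of the sampling test directly by the product formula, at the scale set by $\eta$ (Proposition 3.3). The only outside results we use are Hoeffding's inequality and the Fourier expansion on the cube.

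**Organization.** Section 2 proves the facts about variation that we need. Section 3 describes the tester and proves Theorem 1.1. Section 4 contains an extension and an open problem.

## 2 Preliminaries

**Notation.** Write $[n]=\{1,\dots,n\}$ and $\bar T=[n]\setminus T$. The string $x_{\bar T}y_T$ agrees with $y$ on $T$ and with $x$ elsewhere. We assume $n>k$, since otherwise every function is a $k$-junta.

*Hoeffding's inequality* [9] says that if $X$ is the average of $r$ independent $\{0,1\}$-valued variables of mean $\mu$, then for $d>0$ both $\Pr[X\ge\mu+d]$ and $\Pr[X\le\mu-d]$ are at most $e^{-2rd^2}$. We also use the elementary bound
$$e^{-u}\le 1-u/2\qquad(0\le u\le1).\tag{1}$$

**Variation.** The following quantity measures how much $f$ depends on a set of coordinates.

**Definition 2.1.** *The* variation *of $T\subseteq[n]$ in $f$ is*
$$\mathrm{Vr}_f(T)=\Pr_{x,y}\big[f(x)\ne f(x_{\bar T}y_T)\big],$$
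*where $x,y\in\{0,1\}^n$ are independent and uniform.*

Our tests treat the coordinates symmetrically. In the analysis we may therefore number the coordinates so that $\mathrm{Vr}_f(\{1\})\ge\dots\ge\mathrm{Vr}_f(\{n\})$. Throughout the article,
$$\eta=\mathrm{Vr}_f(\{k+1\}).$$

**Fact 2.2 (Fischer et al. [8]).** *There are numbers $c_A\ge0$, indexed by the non-empty sets $A\subseteq[n]$, such that for every $T$,*
$$\mathrm{Vr}_f(T)=\sum_{A:\,A\cap T\ne\emptyset}c_A .$$
*In particular, variation is monotone under inclusion.*

*Proof.* Expand $f=\sum_A\hat f(A)\chi_A$, where $\chi_A(x)=(-1)^{\sum_{i\in A}x_i}$, and let $z=x_{\bar T}y_T$. The expectation $\mathbf E[\chi_A(x)\chi_B(z)]$ is $1$ if $A=B\subseteq\bar T$ and $0$ otherwise. Since $x$ and $z$ are each uniform,
$$\mathrm{Vr}_f(T)=\mathbf E\big[(f(x)-f(z))^2\big]=2\sum_A\hat f(A)^2-2\sum_{A\subseteq\bar T}\hat f(A)^2 .$$
Take $c_A=2\hat f(A)^2$. $\square$

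**Lemma 2.3.** *If $f$ is $\epsilon$-far from $k$-juntas, there are weights $w_{k+1},\dots,w_n\in[0,\eta]$ such that*
$$\sum_{i>k}w_i\ge\epsilon\qquad\text{and}\qquad \mathrm{Vr}_f(T)\ge\sum_{i\in T,\ i>k}w_i\quad\text{for every }T\subseteq[n].$$

*Proof.* Let $w_i=\sum_{A:\,\max A=i}c_A$. Fact 2.2 gives the second inequality, with equality for $T=\{k+1,\dots,n\}$. Taking $T=\{i\}$ shows that $w_i\le\eta$. For $T=\{k+1,\dots,n\}$ and any fixed $y$, the function $x\mapsto f(x_{\bar T}y_T)$ is a $k$-junta, so it differs from $f$ on at least an $\epsilon$ fraction of inputs. Averaging over $y$ gives $\sum_{i>k}w_i=\mathrm{Vr}_f(T)\ge\epsilon$. $\square$

**The Independence Test.** All our queries are made by the following procedure from [8].

> IndependenceTest$(f,T,m)$: Draw $m$ independent uniform pairs $(x,y)$. Accept if $f(x)=f(x_{\bar T}y_T)$ for all of them, and reject otherwise.

It makes $2m$ queries and accepts with probability
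$$(1-\mathrm{Vr}_f(T))^m\le e^{-m\mathrm{Vr}_f(T)}.\tag{2}$$
It always accepts if $T$ contains no relevant coordinate. By monotonicity, it accepts with probability at most $e^{-m\eta}$ if $T$ meets $[k+1]$.

## 3 The Algorithm for Testing Juntas

The block test (Section 3.1) handles large $\eta$, and the sampling test (Section 3.2) handles small $\eta$. Section 3.3 puts them together.

### 3.1 The Block Test

The test in Fig. 1 splits the coordinates into blocks and decides by majority vote which blocks matter.

> **BlockTest**$(f,k,\epsilon)$
>
> *Parameters:* $s=6k^2$, $\ r=\lceil 8\ln(6s)\rceil$, $\ m=\lceil16\sqrt k/\epsilon\rceil$.
>
> 1. Put each coordinate in one of $s$ blocks, independently and uniformly.
> 2. In each of $r$ rounds:
>    - Put each block in one of $4k$ bins, independently and uniformly.
>    - For each bin, run IndependenceTest$(f,T,m)$ on the set $T$ of its coordinates. If this rejects, give one vote to every block in the bin.
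> 3. Mark the blocks with at least $r/2$ votes. **Accept** if and only if at most $k$ blocks are marked.

**Fig. 1.** The block test.

**Proposition 3.1 (Completeness and soundness).** *The BlockTest accepts every $k$-junta with probability at least $5/6$. It rejects every function with $\eta\ge\epsilon/(8\sqrt k)$ with probability at least $2/3$.*

*Proof.* Once the blocks are fixed, the rounds are independent and identically distributed.

If $f$ is a $k$-junta, at most $k$ blocks contain a relevant coordinate. Any other block gets a vote only when it shares a bin with one of these, which has probability at most $1/4$ in each round. By Hoeffding's inequality, it is marked with probability at most $e^{-r/8}\le1/(6s)$. A union bound over the blocks proves the first claim.

If $\eta\ge\epsilon/(8\sqrt k)$, a block that meets $[k+1]$ gets a vote in each round with probability at least $1-e^{-2}>3/4$. By the same calculation, all such blocks are marked except with probability $1/6$. There are $k+1$ of them unless two coordinates of $[k+1]$ share a block, which has probability at most $\binom{k+1}{2}/s\le1/6$. $\square$

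The BlockTest makes $8krm=O(k^{3/2}\log(2k)/\epsilon)$ queries.

### 3.2 The Sampling Test

Let
$$p=\frac1{4k},\qquad q=(1-p)^k\ge\frac34 .$$
A random set of density $p$ avoids $k$ given coordinates with probability $q$. The test in Fig. 2 checks whether such sets pass the independence test noticeably less often than this. It takes a scale $0<\gamma\le1$ and a confidence parameter $t\ge1$.

> **SamplingTest**$(f,k,\epsilon,\gamma,t)$
>
> *Parameters:* $\lambda=8k\gamma/\epsilon$, $\ m=\lceil2\lambda\ln(8/\gamma)\rceil$, $\ r=\lceil32t/\gamma^2\rceil$.
>
> 1. In each of $r$ rounds:
>    - Form $T\subseteq[n]$ by keeping each coordinate independently with probability $p$.
>    - The round *passes* if IndependenceTest$(f,T,m)$ accepts.
> 2. **Accept** if and only if at least a $q-\gamma/8$ fraction of the rounds pass.

**Fig. 2.** The sampling test.

**Proposition 3.2 (Completeness).** *The SamplingTest rejects a $k$-junta with probability at most $e^{-t}$.*

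*Proof.* A round passes whenever $T$ avoids the relevant coordinates, so it passes with probability at least $q$. By Hoeffding's inequality, the test rejects with probability at most $e^{-2r(\gamma/8)^2}\le e^{-t}$. $\square$

**Proposition 3.3 (Soundness).** *Let $f$ be $\epsilon$-far from $k$-juntas. Suppose that $\lambda\eta\le1$, and that either $\gamma=1$ or $\lambda\eta\ge1/2$. Then the SamplingTest accepts $f$ with probability at most $e^{-t}$.*

*Proof.* Let $a$ be the probability that a round passes. By Hoeffding's inequality, as above, it suffices to prove that $a\le q-\gamma/4$.

Take the weights of Lemma 2.3 and define
$$Z=\prod_{i\in T,\ i>k}e^{-\lambda w_i}.$$
Since $m\ge\lambda$, that lemma and (2) show that, given $T$, the round passes with probability at most $Z$. The coordinates enter $T$ independently, and $0\le\lambda w_i\le\lambda\eta\le1$. So by (1),
$$\mathbf E[Z]=\prod_{i>k}\big(1-p+pe^{-\lambda w_i}\big)\le\prod_{i>k}\Big(1-\frac{p\lambda w_i}{2}\Big)\le e^{-p\lambda\epsilon/2}=e^{-\gamma}\le1-\frac\gamma2 .$$

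If $\gamma=1$, this already gives $a\le1/2\le q-1/4$.

Otherwise $\lambda\eta\ge1/2$, so a round in which $T$ meets $[k]$ passes with probability at most $e^{-m\eta}\le\gamma/8$. The event that $T$ avoids $[k]$ has probability $q$ and is independent of $Z$. Using $q\ge3/4$, we get
$$a\le q\,\mathbf E[Z]+\frac\gamma8\le q-\frac{3\gamma}8+\frac\gamma8=q-\frac\gamma4.\qquad\square$$

For $\gamma\ge1/(2\sqrt k)$, the SamplingTest makes $2rm=O\big(tk\log(2k)/(\gamma\epsilon)\big)$ queries.

### 3.3 The Junta Test

The tester does not know $\eta$, so it tries every scale (Fig. 3).

> **JuntaTest**$(f,k,\epsilon)$
>
> *Parameters:* $L=\lceil\log_2\sqrt k\,\rceil$, and $\gamma_j=2^{j-L}$ for $0\le j\le L$.
>
> 1. Run BlockTest$(f,k,\epsilon)$.
> 2. For $j=0,\dots,L$, run SamplingTest$(f,k,\epsilon,\gamma_j,j+3)$.
> 3. **Accept** if and only if none of these tests rejects.

**Fig. 3.** The junta test.

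**Theorem 1.1.** *For every $k\ge1$ and $0<\epsilon\le1$, there is a non-adaptive $\epsilon$-tester for $k$-juntas that makes $O(k^{3/2}\log(2k)/\epsilon)$ queries.*

*Proof.* The queries of the JuntaTest depend only on its random choices, so it is non-adaptive. Note that $1/(2\sqrt k)<\gamma_0\le1/\sqrt k$ and $\gamma_L=1$.

By Propositions 3.1 and 3.2, a $k$-junta is rejected with probability at most $\frac16+\sum_{j\ge0}e^{-(j+3)}<\frac13$.

Let $f$ be $\epsilon$-far from $k$-juntas. If $\eta\ge\epsilon/(8\sqrt k)$, the BlockTest rejects with probability at least $2/3$. Otherwise, write $\lambda_j=8k\gamma_j/\epsilon$ and observe that $\lambda_0\eta<1$. Take the largest $j\le L$ with $\lambda_j\eta\le1$. Either $j=L$ and $\gamma_j=1$, or $2\lambda_j\eta=\lambda_{j+1}\eta>1$. By Proposition 3.3, the SamplingTest at scale $\gamma_j$ rejects with probability at least $1-e^{-3}>2/3$.

The BlockTest makes $O(k^{3/2}\log(2k)/\epsilon)$ queries. Since $1/\gamma_j<2^{1-j}\sqrt k$, the sampling tests together make
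$$O\Big(\frac{k^{3/2}\log(2k)}{\epsilon}\Big)\cdot\sum_{j\ge0}\frac{j+3}{2^j}=O\Big(\frac{k^{3/2}\log(2k)}{\epsilon}\Big)$$
queries. $\square$

## 4 Conclusion

Blais [3] remarks that his theorem extends to functions $f:X^n\to\{0,1\}$ for any finite set $X$. Our proof does too, because the Boolean domain matters only in Fact 2.2. To prove that fact over $X^n$, choose an orthonormal basis of the real functions on $X$ that contains the constant $1$, and expand $f$ in the product basis. Let $c_A$ be twice the sum of the squared coefficients of the products whose non-constant factors are indexed by exactly $A$. The same computation then applies, and the query bound does not depend on $X$.

The lower bound of [6] leaves only logarithmic factors undetermined. In our tester, the block test and the sampling test each lose a factor of $\log k$.

**Open Problem 4.1.** *Do $O(k^{3/2}/\epsilon)$ non-adaptive queries suffice for testing $k$-juntas?*
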